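\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\One{\mathbf{1}}
\def\Net{\mathcal{N}}
\def\Co{\mathcal{C}}
\def\Ev{\mathcal{E}}
\def\Err{\mathrm{Err}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\title{Fundamental Limits of Graph Convolutional Networks at Every Depth, on Dense and Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) turn graphs into vectors that can be used for classification. Magner, Baranwal and Hero bounded their ability to separate two graphons in terms of degree profiles, for dense graphs and at least logarithmic depth. We determine this ability at every depth $K$, every embedding dimension $d$ and every average degree of order $\Delta$, for activations that are smooth at the origin. Under a norm bound $C$, the largest Wasserstein distance that a GCN can create between the embeddings of two $n$-vertex samples is $(Cd/n)(\delta_K+O(\Delta^{-1/2}))$, where $\delta_K$ is an explicit distance between the $K$-step random walk densities of the graphons. The remainder is uniform in depth and width, and its order cannot be improved. The result covers degrees that grow arbitrarily slowly, where the samples are disconnected. We deduce the optimal probability of error from noisy embeddings to first order, the critical noise level for separated pairs, and the critical depth for two-block models up to an additive constant. The proofs combine an entrywise comparison principle with a bound on random walk return probabilities.
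\end{abstract}

\section{Introduction}

Molecules, connectomes and social networks are naturally described by graphs, while most classifiers expect vectors. A graph convolutional network (GCN)~\cite{KW} bridges the two. Each layer averages node features over neighborhoods, mixes them with a weight matrix and applies an activation function. The mean of the last node features then represents the graph.

One way to measure such a representation is to draw the graph from one of two graphon models~\cite{Lovasz} and ask whether a noisy copy of the embedding reveals which model was used. We study how the answer depends on the depth, the embedding dimension and the edge density.

\subsection{Prior Work}

This testing problem is due to Magner, Baranwal and Hero~\cite{MBH}, whose work is the closest to ours. (Theorem numbers refer to its arXiv version.) They consider dense $n$-vertex graphs, embedding dimension $n$ and depth at least a large multiple of $\log n$. For graphons whose normalized degree profiles are at distance $\delta$, their Theorem~1 bounds the distance between embeddings by about $\delta/n$, or by $n^{-3/2+\mathrm{const}}$ if $\delta=0$. Their Theorem~2 gives an error lower bound for depths below $n^{1/2}$. It concerns auxiliary random graphs that converge to the graphons, rather than samples from them. Their Theorem~3 distinguishes separated pairs at noise level $\delta/(2n)$. They leave open the case of sparse graphs and the role of the embedding dimension.

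Keriven, Bietti and Vaiter~\cite{KBV} prove convergence of GCNs to a continuous limit, and Wasserstein stability bounds, when the degree is at least logarithmic; see also~\cite{KV}. Their input features are functions of the latent positions, and their constants depend on the depth. The effect of depth on \emph{node} features and node-level prediction is studied in~\cite{OS,Keriven,Wu,Baranwal}. In particular, Wu et al.~\cite{Wu} track the geometric decay of the class signal under linear convolutions on block models. These works do not determine the best graph-level test over a class of nonlinear networks.

We use several known ideas. The passage from a coupling to an error bound, through the overlap of two cubes, is from~\cite{MBH}. Expansion of connected sets was used to study mixing on the giant component by Fountoulakis and Reed~\cite{FR}; see also~\cite{BKW}. The signed form of Cheeger's argument is Trevisan's~\cite{Trevisan}. Products of absolute weight matrices underlie the path norm of~\cite{NTS}.

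\subsection{Our Contributions}

We replace the degree profile distance by a distance $\delta_K$ that depends on the depth $K$ and converges to it geometrically. Theorem~\ref{thm:main}, our main result, shows that $\delta_K$ gives the separating power of the whole class of networks, including the leading constant. The remainder is $O(\Delta^{-1/2})$, where $\Delta$ is the order of the average degree. There is no lower or upper restriction on depth or width, and the graphs need not be connected.

Theorem~\ref{thm:error} gives lower and upper bounds on the probability of error that agree to first order, for the graphon samples themselves. Theorem~\ref{thm:ach} raises the tolerable noise for separated pairs, in the setting of~\cite{MBH}, from $\delta/(2n)$ to $o(1)$, which is optimal. Theorem~\ref{thm:sbm} locates the critical depth and noise for the block models of~\cite{MBH}. Theorem~\ref{thm:floor} shows that the remainder has the right order at every density. Finally, Theorem~\ref{thm:aux} strengthens the bound of~\cite{MBH} for auxiliary models.

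\subsubsection{Relations between the lower and upper bounds}
Dimension $d$, norm bound $C$ and noise level $\epsilon$ enter through the single ratio $s=Cd/(2n\epsilon)$. Every network fails when $s(\delta_K+\Delta^{-1/2})\to0$. Theorems~\ref{thm:ach}--\ref{thm:floor} give three settings in which some network succeeds as soon as this quantity diverges.

\section{Notation and Model}

\subsection{Asymptotic notation and norms}
For a matrix $B$, let $\|B\|$ be the largest $\ell_1$ norm of a column. This is $\|B^\top\|_{op,\infty}$ in~\cite{MBH}. Absolute values and inequalities for vectors and matrices are entrywise, and $B^{\circ2}$ is the entrywise square. We write $\osc$ for supremum minus infimum. For a vertex set $S$, $\One_S$ is its indicator vector and $I_S=\mathrm{diag}(\One_S)$. Also $\vol(S)$ is the sum of its degrees, $e(S)$ is the number of edges inside it, and $\partial S$ is the set of edges leaving it.

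Limits are taken as $n\to\infty$. The letters $c,c_0$ denote sufficiently large constants that depend only on the fixed numbers $\ell,C,\kappa$ introduced below. The value of $c$ may change between occurrences.

\subsection{Graph Convolutional Networks}
Let $G$ be a graph on $[n]$ with adjacency matrix $A$ and degree vector $\deg$. Its random walk matrix is $P_{ij}=A_{ij}/\deg_i$, with zero rows at isolated vertices. A GCN of depth $K\ge1$ computes
\begin{align}
M^{(k)}=\sigma(PM^{(k-1)}B_k)\quad(1\le k\le K),\qquad H(G)=\frac1n\One^\top M^{(K)}\in\R^d. \label{eq:gcn}
\end{align}
The hidden widths are arbitrary. The parameters $M^{(0)},B_1,\dots,B_K$ are chosen before the graph is drawn, and may depend on $n$ and on the two models.

\subsection{Graphons}
Fix $\ell\in(0,1)$. As in~\cite{MBH}, our graphons are symmetric measurable functions $W:[0,1]^2\to[\ell,1]$. Put $d_W(x)=\int W(x,y)\,dy$ and $D(W)=\int d_W$.

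To sample $G\sim W$ at density $\rho=\rho(n)\in(0,1]$, draw independent uniform points $x_1,\dots,x_n\in[0,1]$ and join each pair $i,j$ independently with probability $\rho W(x_i,x_j)$. We write
\[
\Delta=(n-1)\rho
\]
and assume $\Delta\ge1$. The dense case is $\rho=1$.

\subsection{Main Hypothesis Testing Problem}
Fix graphons $W_0,W_1$. Draw a uniform bit $b$ and then $G\sim W_b$. A test observes $H(G)$ with independent noise, uniform on $[-\epsilon,\epsilon]$, added to each coordinate, and must estimate $b$. The numbers $K,d,\epsilon$ may depend on $n$.

\section{Main Results}

\subsection{Notation and definitions}

\begin{definition}[Admissible networks]
Fix $C>0$ and $\kappa\ge0$. The class $\Net(K,d)$ consists of the networks \eqref{eq:gcn} in which $\sigma$ is $1$-Lipschitz, $|\sigma(t)-\sigma'(0)t|\le\kappa t^2$ for all $t$, and
\begin{align}
\|M^{(0)}\|\prod_{j=1}^k\|B_j\|\le C\qquad(0\le k\le K).\label{eq:norm}
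\end{align}
The \emph{identity network} has $\sigma(t)=t$ and $B_k=I$, and the columns of its $M^{(0)}$ run cyclically through $Ce_1,\dots,Ce_n$.
\end{definition}

The class allows $\tanh$ and the exponential linear unit. In~\cite{MBH}, the sum $\sum_j\|B_j\|$ is also required to be bounded. Together with a bounded initial matrix, which the proof there uses, that condition implies \eqref{eq:norm} for some $C$. We do not impose it.

\begin{definition}[Walk profiles]
For a graphon $W$, set $f_0=1$ and
\[
f_{k+1}(x)=\int_0^1\frac{W(x,y)}{d_W(y)}f_k(y)\,dy,\qquad f_\infty=\frac{d_W}{D(W)}.
\]
Let $f_{b,K}$ be the profile of $W_b$ and $f^*_{b,K}$ its nondecreasing rearrangement. Define
\[
\delta_K=\|f^*_{0,K}-f^*_{1,K}\|_{L^1},\qquad \bar\delta_K=\|f^*_{0,K}-f^*_{1,K}\|_{L^\infty}.
\]
\end{definition}

Thus $f_K$ is the density after $K$ steps of the random walk on $W$ from a uniform start. The number $\delta_K$ is the Wasserstein-$1$ distance between the laws of $f_{0,K}(x)$ and $f_{1,K}(x)$ for uniform $x$. Its limit $\delta_\infty$ is the degree profile distance of~\cite{MBH}, with the infimum taken over relabelings. Lemma~\ref{lem:profile} gives
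\begin{align}
|\delta_K-\delta_\infty|,\ |\bar\delta_K-\bar\delta_\infty|\le 2(1-\ell)^K/\ell.\label{eq:limit}
\end{align}

Finally, let $\Err$ be the infimum of the probability of error over all networks in $\Net(K,d)$ and all tests, and put
\[
s=\frac{Cd}{2n\epsilon}.
\]

\subsection{Statement of results}

\begin{theorem}[Distance between embedding vectors]\label{thm:main}
For all $n$, $\Delta\ge1$ and $K\ge1$, there is a coupling of $G_0\sim W_0$ and $G_1\sim W_1$ such that, for every $d$, every network in $\Net(K,d)$ and every coordinate $j$,
\begin{align}
\E|H_j(G_0)-H_j(G_1)|\le\frac Cn\Big(\delta_K+\frac c{\sqrt\Delta}\Big).\label{eq:upper}
\end{align}
If $\Delta\ge c_0\log n$, then with probability at least $1-c/n$ all these networks simultaneously satisfy
\begin{align}
\|H(G_0)-H(G_1)\|_\infty\le\frac Cn\Big(\bar\delta_K+c\sqrt{\frac{\log n}\Delta}\Big).\label{eq:sup}
\end{align}
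Conversely, for all $\Delta\ge1$, every coupling and every $j$, the identity network satisfies
\begin{align}
\E|H_j(G_0)-H_j(G_1)|\ge\frac Cn\Big(\delta_K-\frac c{\sqrt\Delta}\Big).\label{eq:lower}
\end{align}
\end{theorem}

Summing over coordinates gives, uniformly in $K$ and $d$,
\[
\sup_{\Net(K,d)}\ \inf_{\text{couplings}}\E\|H(G_0)-H(G_1)\|_1=\frac{Cd}n\big(\delta_K+O(\Delta^{-1/2})\big).
\]

\begin{remark}
By \eqref{eq:limit}, the degree profile takes over as soon as $K\to\infty$, however slowly. For $\rho=1$, $\delta_\infty=0$ and $K\ge c_0\log n$, the bound \eqref{eq:sup} is $O(n^{-3/2}\sqrt{\log n})$.

Theorem~1 of~\cite{MBH} states its sup-norm bound with the $L^1$ distance, but the $L^\infty$ distance is needed. Take $W_0$ constant and $W_1(x,y)=\phi(x)\phi(y)$, where $\phi=1$ on a set of small measure and $\phi=1/2$ elsewhere. Then $\delta_K$ is small. Yet by Lemma~\ref{lem:linear}, the largest coordinates of the two identity embeddings with $d=n$ differ by nearly $C/n$.
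\end{remark}

\begin{remark}
If $\Delta\ge c_0\log n$, then with high probability all arguments of $\sigma$ are $O(1/\Delta)$; see \eqref{eq:dom}. Hence, for large $n$, \eqref{eq:sup} needs the conditions on $\sigma$ only near $0$. It thus covers swish and all the nice activations of~\cite{MBH}.

Some smoothness at $0$ is necessary. Take ReLU, $\rho=1$, $W\equiv p$, $M^{(0)}=(e_1-e_2)/2$ and $B_k=1$. Then $M^{(1)}_i=A_{i1}(1-A_{i2})/(2\deg_i)$, and Lemma~\ref{lem:linear} gives $nH\to(1-p)/2$ in probability. This limit depends on $p$, although all constant graphons have the same profiles.
\end{remark}

\begin{theorem}[Probability of error]\label{thm:error}
For all values of the parameters,
\begin{align}
-\frac{cs}{\sqrt\Delta}\ \le\ \Err-\frac{1-s\delta_K}2\ \le\ \frac{cs}{\sqrt\Delta}+cs^2.\label{eq:err}
\end{align}
If $\Delta\ge c_0\log n$ and $n\epsilon\to\infty$, then also
\begin{align}
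\Err\ge\Big(\frac12-o(1)\Big)\exp\Big(-(1+o(1))\,s\Big(\delta_K+\frac c{\sqrt\Delta}\Big)\Big).\label{eq:exp}
\end{align}
\end{theorem}

In particular, $\Err\to1/2$ whenever $s\to0$. For separated profiles, this is the right threshold.

\begin{theorem}[Distinguishability]\label{thm:ach}
Suppose that $\Delta\to\infty$, $d\to\infty$ and $\liminf\delta_K>0$. If $s\to\infty$, that is, if $\epsilon=o(d/n)$, then a test based on the identity network has probability of error $o(1)$.
\end{theorem}

We next consider the block models of~\cite[Theorem 4]{MBH}. There are two blocks, of measures $k_1,k_2>0$. The graphon $W_b$ equals $p_{b,r}$ inside block $r$ and $q_b$ between the blocks. The block degrees
\[
a_1=k_1p_{b,1}+k_2q_b,\qquad a_2=k_1q_b+k_2p_{b,2}
\]
do not depend on $b$, so $\delta_\infty=0$. Put
\[
D=k_1a_1+k_2a_2,\qquad \lambda_b=1-\frac{q_bD}{a_1a_2},\qquad\theta=\max(|\lambda_0|,|\lambda_1|)<1.
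\]

\begin{theorem}[Critical depth and noise for block models]\label{thm:sbm}
For these models,
\begin{align}
\delta_K=\frac{2k_1k_2|a_1-a_2|}D\,|\lambda_0^K-\lambda_1^K|.\label{eq:sbm}
\end{align}
Suppose that $a_1\ne a_2$ and $|\lambda_0|\ne|\lambda_1|$.
\begin{itemize}
\item[(a)] Let $s=o(\sqrt\Delta)$ and $K_*=\log s/\log(1/\theta)$. Then $\Err\to0$ if $K-K_*\to-\infty$, and $\Err\to1/2$ if $K-K_*\to+\infty$.
\item[(b)] Let $\rho=1$ and $d\to\infty$, with $s$ and $K$ arbitrary. Then $\Err\to0$ if $s(\theta^K+n^{-1/2})\to\infty$, and $\Err\to1/2$ if $s(\theta^K+n^{-1/2})\to0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Optimality of the remainder]\label{thm:floor}
Let $W_0,W_1$ be distinct constants, so that $\delta_K=0$ for all $K$. Let $\Delta\to\infty$ and $d\to\infty$, with $K$ arbitrary. Then $\Err\to0$ if $s/\sqrt\Delta\to\infty$, and $\Err\to1/2$ if $s/\sqrt\Delta\to0$.
\end{theorem}

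For $\rho=1$, $d=n$ and $K\ge c_0\log n$, the last two theorems put the critical noise at $n^{-1/2}$. So the constant error bound that~\cite{MBH} gives for auxiliary models at $\epsilon=\Theta(1/n)$ does not extend to graphon samples. For auxiliary models, on the other hand, the constant can be raised to $1/2$ and the upper limit on depth can be removed.

\begin{theorem}[Auxiliary models]\label{thm:aux}
Let $\rho=1$ and $\delta_\infty=0$. Fix an admissible activation $\sigma\in C^2$ with $\sigma'(0)=1$. There are coupled random graphs $\tilde G_b$, obtained from $G_b\sim W_b$ by deleting $o(n^2)$ edges, such that with probability $1-o(1)$,
\[
\|H(\tilde G_0)-H(\tilde G_1)\|_\infty=o(n^{-2})
\]
uniformly over admissible networks with activation $\sigma$ and depth $K\ge c_0\log n$. These graphs converge to $W_0,W_1$ in cut distance. If $\epsilon=\Omega(d/n^2)$, every test between them based on such a network has probability of error $1/2-o(1)$ or more.
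\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first treat the identity network, whose outputs are $C/n$ times the entries of
\[
u_K=(P^\top)^K\One.
\]
We then bound the return probabilities of the walk, and use them to show that every admissible network is close to a Lipschitz function of $u_K$. Until the last step we work with a single graphon $W$.

\begin{lemma}[Contraction of profiles]\label{lem:profile}
Let $\gamma_k=f_k/d_W$. Then $1\le\gamma_k\le1/\ell$ and $\ell\le f_k\le1/\ell$. Moreover,
\[
|f_k-f_\infty|\le|\gamma_k-1/D(W)|\le\osc\gamma_k\le(1-\ell)^{k+1}/\ell.
\]
\end{lemma}
\begin{proof}
We have $\gamma_0\in[1,1/\ell]$ and
\begin{align}
\gamma_{k+1}(x)=\int\frac{W(x,y)}{d_W(x)}\gamma_k(y)\,dy.\label{eq:gamma}
\end{align}
The kernel is a probability density in $y$ that is at least $\ell$. So each step preserves upper and lower bounds and multiplies the oscillation by at most $1-\ell$. Since $\int d_W\gamma_k=\int f_k=1$, the number $1/D(W)$ is a weighted mean of $\gamma_k$. The claims follow, as $\ell\le d_W\le1$.
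\end{proof}

\begin{lemma}[The identity network]\label{lem:linear}
For all $K$ and $i$, $\E|u_K(i)-f_K(x_i)|\le c/\sqrt\Delta$. If $\Delta\ge c_0\log n$, then with probability at least $1-c/n$ all degrees lie in $[\ell\Delta/2,2\Delta]$ and
\[
\max_i|u_K(i)-f_K(x_i)|\le c\sqrt{(\log n)/\Delta}.
\]
\end{lemma}
\begin{proof}
Put $\bar u_k(i)=\deg_i\gamma_k(x_i)/\Delta$. Let $\eta_0=\One-\bar u_0$, and let $\eta_k=P^\top\bar u_{k-1}-\bar u_k$ for $k\ge1$. Then
\begin{align}
u_K-\bar u_K=\sum_{k=0}^K(P^\top)^{K-k}\eta_k,\qquad \bar u_K(i)-f_K(x_i)=-f_K(x_i)\eta_0(i).\label{eq:tele}
\end{align}
Explicitly,
\[
\Delta\eta_0(i)=\sum_{j\ne i}\Big(\rho-\frac{A_{ij}}{d_W(x_i)}\Big),\qquad
\Delta\eta_k(i)=\sum_{j\ne i}A_{ij}\big(\gamma_{k-1}(x_j)-\gamma_k(x_i)\big).
\]
Let $\chi_k=(1-\ell)^k/\ell$. Given $x_i$, the terms of $\Delta\eta_k(i)$ are independent. By \eqref{eq:gamma} and Lemma~\ref{lem:profile}, they are centered, are bounded by $\chi_k$, and have variance at most $\rho\chi_k^2$. Hence
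\begin{align}
\E|\eta_k(i)|\le\chi_k/\sqrt\Delta.\label{eq:eta}
\end{align}
Since $P^\top$ does not increase $\ell_1$ norms, $\E\|u_K-\bar u_K\|_1\le n/(\ell^2\sqrt\Delta)$. Exchangeability of the vertices and \eqref{eq:tele} give the first claim.

Now let $\Delta\ge c_0\log n$. By Bernstein's inequality and a union bound, with probability at least $1-c/n$ the degrees are as stated and $\|\eta_k\|_\infty\le c\chi_k\sqrt{(\log n)/\Delta}$ for all $k\le n$. For $k>n$ we use $\|\eta_k\|_\infty\le2\chi_k$, and these bounds sum to at most $c/\sqrt n$. The nonnegative matrix $(P^\top)^t$ fixes $\deg$, so it increases sup norms by a factor of at most $\max\deg/\min\deg\le4/\ell$. The second claim follows from \eqref{eq:tele}.
\end{proof}

A sparse sample need not have a spectral gap bounded away from zero. We show instead that few vertices are responsible for the eigenvalues near $\pm1$.

Put $\alpha=\ell/80$. Call a nonempty vertex set $S$ \emph{poor} if it induces a connected subgraph, $|S|\le n/2$ and $|\partial S|\le\alpha\vol(S)$. Let $Z$ be the union of the poor sets. For $i\in Z$, let $m_i$ be the largest volume of a poor set containing $i$, and put $m_i=0$ otherwise. In the next two lemmas, $\Delta\ge\Delta_0$ for a sufficiently large $\Delta_0=\Delta_0(\ell)$. In particular, $n>\Delta_0$ is large.

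\begin{lemma}[Poor sets are rare]\label{lem:poor}
For every $i$, $\E[e^{\alpha m_i};\,i\in Z]\le e^{-\ell\Delta/16}$.
\end{lemma}
\begin{proof}
Condition on the latent points. Fix a set $S\ni i$ of size $k\le n/2$ and a tree on $S$. The tree is present with probability at most $\rho^{k-1}$. Let $N$ count the other edges inside $S$, and let $N'=|\partial S|$. These counts are independent of each other and of the tree edges, with $\E N\le\Delta k/4$ and $\E N'\ge\ell\Delta k/2$. If the tree is present and $S$ is poor, then
\[
\alpha\vol(S)\le2\alpha\vol(S)-N'=4\alpha(k-1)+4\alpha N-(1-2\alpha)N'.
\]
A sum $X$ of independent Bernoulli variables satisfies $\E e^{tX}\le\exp((e^t-1)\E X)$ for all real $t$. Also $e^{4\alpha}-1\le5\alpha$ and $1-e^{-(1-2\alpha)}\ge1/2$. So the exponential of the right side has expectation at most $e^{k-\ell\Delta k/8}$.

By Cayley's formula there are $\binom{n-1}{k-1}k^{k-2}$ choices of the set and the tree. This number times $\rho^{k-1}$ is at most $(e\Delta)^k$. The expectation in the lemma is therefore at most
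\[
\sum_{k\ge1}\big(e^2\Delta e^{-\ell\Delta/8}\big)^k\le e^{-\ell\Delta/16}.\qedhere
\]
\end{proof}

Set
\[
T=\lceil\sqrt n\,\rceil,\qquad g_i=\sum_{t=1}^T(P^{2t})_{ii}.
\]

\begin{lemma}[Mixing and return probabilities]\label{lem:return}
There is an event $\Ev$, determined by $G$ and invariant under relabeling, with $\Pr(\Ev^c)\le e^{-\ell\Delta/16}+2/n$, on which $G$ has a component $\Co\supseteq[n]\setminus Z$ of size greater than $n/2$. Let $\pi$ be the stationary distribution on $\Co$. Then:
\begin{itemize}
\item[(a)] On $\Ev$, $|(P^t)_{ji}-\pi_i|\le\pi_i/n$ for all $i,j\in\Co$ and $t\ge T$.
\item[(b)] $\E[\sum_{i\in\Co}g_i;\,\Ev]\le T+cn/\Delta$.
\item[(c)] On $\Ev\cap\{Z=\emptyset\}$, $g_i\le T\pi_i+c/\min\deg$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m_*=(2/\alpha)\log n$. Let $\Ev$ be the event that $Z\ne[n]$, that $\max_im_i\le m_*$, and that
\begin{align}
2e(S)\ge\alpha\vol([n])\quad\text{whenever }|S|\ge n/4.\label{eq:large}
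\end{align}
By Lemma~\ref{lem:poor}, the first two conditions fail with probability at most $e^{-\ell\Delta/16}+1/n$. Given the latent points, a set with $|S|\ge n/4$ has $\E e(S)\ge\ell\Delta n/40$. By Chernoff's bound, all such sets have $e(S)\ge\alpha\Delta n$, and $\vol([n])\le2\Delta n$, except with probability $2^ne^{-\ell\Delta n/320}+e^{-\Delta n/6}\le1/n$. This gives \eqref{eq:large}. Every component of size at most $n/2$ is poor, so $\Co$ exists on $\Ev$. We work on $\Ev$ from now on.

\emph{Expansion.} For real $m\ge1/\alpha$, let $Z_m=\{i\in\Co:m_i>m\}$. We claim that
\begin{align}
|\partial S|\ge\vol(S)/m\quad\text{if }S\subseteq\Co\setminus Z_m\text{ and }|S|\le n/2.\label{eq:expand}
\end{align}
Both sides are additive over the components of the subgraph induced by $S$, so assume that $S$ is connected. If it is not poor, the claim is immediate. If it is poor, then $\vol(S)\le m$, while $|\partial S|\ge1$ because $S$ is a proper subset of $\Co$.

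\emph{Counting eigenvalues.} On $\Co$, the matrix $P$ is self-adjoint for $\langle\phi,\phi'\rangle=\sum_i\deg_i\phi_i\phi'_i$. Let $\phi$ vanish on $Z_m$. Put $\psi=\phi|\phi|$, $S_t^\pm=\{\pm\psi>t\}$ and $S_t=S_t^+\cup S_t^-$. With sums over the edges of $\Co$,
\begin{align*}
\sum_{ij}|\psi_i+\psi_j|&=\int_0^\infty\big(|\partial S_t|+2e(S_t^+)+2e(S_t^-)\big)\,dt,\\
\sum_{ij}|\psi_i-\psi_j|&=\int_0^\infty\big(|\partial S_t^+|+|\partial S_t^-|\big)\,dt.
\end{align*}
The first integrand is at least $\vol(S_t)/m$. This follows from \eqref{eq:expand} if $|S_t|\le n/2$, and from \eqref{eq:large} otherwise. The second integrand has the same lower bound, by \eqref{eq:expand}, if the entries of $\phi$ have median $0$. Also $\int_0^\infty\vol(S_t)\,dt=\langle\phi,\phi\rangle$.

We have $|\psi_i\pm\psi_j|\le|\phi_i\pm\phi_j|(|\phi_i|+|\phi_j|)$ and $\sum_{ij}(|\phi_i|+|\phi_j|)^2\le2\langle\phi,\phi\rangle$. By Cauchy--Schwarz,
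\begin{align}
\langle\phi,(I\pm P)\phi\rangle=\sum_{ij}(\phi_i\pm\phi_j)^2\ge\frac{\langle\phi,\phi\rangle}{2m^2},\label{eq:cheeger}
\end{align}
where the minus sign requires median $0$.

A space of dimension $|Z_m|+1$ contains a nonzero vector vanishing on $Z_m$. A space of dimension $|Z_m|+2$ contains a plane of such vectors. That plane contains a nonzero vector of median $0$, because the median, with the midpoint convention, is continuous and odd. Apply \eqref{eq:cheeger} to spans of eigenvectors. It shows that at most $|Z_m|$ eigenvalues lie below $-1+1/(2m^2)$, and at most $|Z_m|+1$ lie above $1-1/(2m^2)$. Let $\lambda$ range over the eigenvalues on $\Co$ other than $1$, with multiplicity. We have shown that
\begin{align}
\#\{\lambda:1-|\lambda|<1/(2m^2)\}\le2|Z_m|\qquad(m\ge1/\alpha).\label{eq:count}
\end{align}

\emph{Conclusion.} Taking $m=m_*$ gives $|\lambda|\le1-1/(2m_*^2)$ for all $\lambda$. By the spectral decomposition,
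\[
\Big|\frac{(P^t)_{ji}}{\pi_i}-1\Big|\le\frac{\max|\lambda|^t}{\min\pi}\le n^2e^{-t/(2m_*^2)},
\]
which proves (a).

For (b), use $\lambda^2/(1-\lambda^2)\le2\lambda^2/\alpha^2+\big((1-|\lambda|)^{-1}-2/\alpha^2\big)_+$ and integrate \eqref{eq:count}. This gives
\[
\sum_{i\in\Co}g_i\le T+\frac2{\alpha^2}\operatorname{tr}P^2+\int_{1/\alpha}^\infty8m|Z_m|\,dm\le T+\frac2{\alpha^2}\operatorname{tr}P^2+4\sum_im_i^2.
\]
By the AM--GM inequality, $\operatorname{tr}P^2\le\sum_{i,j}P_{ij}^2\le\sum_i2/(1+\deg_i)$. Given $x_i$, the degree of $i$ is binomial with mean at least $\ell\Delta$, so $\E(1+\deg_i)^{-1}\le1/(\ell\Delta)$. Lemma~\ref{lem:poor} gives $\E m_i^2\le c/\Delta$. This proves (b).

If $Z=\emptyset$, then \eqref{eq:count} gives $|\lambda|\le1-\alpha^2/2$. The spectral decomposition yields $(P^{2t})_{ii}\le\pi_i+(1-\alpha^2/2)^{2t-2}(P^2)_{ii}$. Since $(P^2)_{ii}\le1/\min\deg$, part (c) follows.
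\end{proof}

A very deep network need not be close to its linearization, because small nonlinear effects accumulate. We therefore linearize only the first $T$ layers. By then the walk has mixed, and the remaining layers act in a way that does not depend on the graph.

\begin{lemma}[Reduction to the identity network]\label{lem:reduce}
Each network in $\Net(K,d)$ determines a map $F:\R^n\to\R^d$ and a nonnegative $n\times d$ matrix $w$ with $\|w\|\le C$, neither depending on $W$ or $G$, such that
\begin{align}
|F(z)-F(z')|\le|z-z'|^\top w,\qquad|nH(G)-F(u_K)|\le R^\top w.\label{eq:reduce}
\end{align}
Here $R$ is a nonnegative random vector that is the same for all networks of depth $K$, and $\E R_i\le c/\sqrt\Delta$ for all $i$. If $\Delta\ge c_0\log n$, then $\|R\|_\infty\le c/\sqrt\Delta$ with probability at least $1-c/n$.
\end{lemma}
\begin{proof}
Put
\[
w_k=|M^{(0)}||B_1|\cdots|B_k|,\qquad L_k=\sigma'(0)^kM^{(0)}B_1\cdots B_k,\qquad w=w_K.
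\]
Then $|L_k|\le w_k$ and $\|w_k\|\le C$. Let $\tau=\min(K,T)$. Define $F(z)=ny_K$, where
\[
y_\tau=z^\top L_\tau/n,\qquad y_k=\sigma(y_{k-1}B_k)\quad(\tau<k\le K).
\]
Then $F(0)=0$, and the first inequality in \eqref{eq:reduce} holds because $\sigma$ is $1$-Lipschitz.

For the same reason, any two solutions $X_k,X'_k$ of the layer recursion satisfy $|X_k-X'_k|\le P|X_{k-1}-X'_{k-1}||B_k|$. This gives a comparison principle: for a nonnegative $n\times n$ matrix $Q$,
\begin{align}
|X_k-X'_k|\le Qw_k\quad\Longrightarrow\quad|X_K-X'_K|\le P^{K-k}Qw.\label{eq:compare}
\end{align}
Comparison with the zero solution shows in the same way that
\begin{align}
|M^{(k)}|\le|PM^{(k-1)}B_k|\le P^kw_k.\label{eq:dom}
\end{align}

\emph{Removing atypical vertices.} If $\Delta\ge\Delta_0$ and $\Ev$ holds, let
\[
J=\{i\in\Co:\ell\Delta/2\le\deg_i\le2\Delta\}.
\]
Otherwise let $J=\emptyset$. Write $g_J,\pi_J$ for the vectors $g,\pi$ set to zero outside $J$. Let $X_k$ be the solution started from $I_JM^{(0)}$, and put $\tilde u^\top=\One_J^\top P^KI_J$, so that $0\le\tilde u\le u_K$. By \eqref{eq:compare} and \eqref{eq:dom},
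\begin{align}
|nH-\One_J^\top X_K|\le\big(\One_{J^c}^\top P^K+\One_J^\top P^KI_{J^c}\big)w=(u_K-\tilde u)^\top w.\label{eq:trim}
\end{align}
The same bound holds for $|F(u_K)-F(\tilde u)|$. It remains to compare $\One_J^\top X_K$ with $F(\tilde u)$. Both vanish if $J$ is empty, so assume that it is not.

\emph{The first $\tau$ layers.} Let $V_k=PX_{k-1}B_k$. As in \eqref{eq:dom}, $|V_k|\le P^kI_Jw_k$. Cauchy--Schwarz and $\|w_k\|\le C$ give $V_k^{\circ2}\le C(P^k)^{\circ2}I_Jw_k$. The error $E_k=X_k-P^kI_JL_k$ satisfies $E_0=0$ and
\[
E_k=\sigma'(0)PE_{k-1}B_k+\big(\sigma(V_k)-\sigma'(0)V_k\big).
\]
By induction,
\[
|E_\tau|\le Qw_\tau,\qquad Q=\kappa C\sum_{t=1}^\tau P^{\tau-t}(P^t)^{\circ2}I_J.
\]
We have $\One_J\le2\deg/(\ell\Delta)$ and $\deg^\top P=\deg^\top$. Reversibility gives $\sum_j\deg_j((P^t)_{ji})^2=\deg_i(P^{2t})_{ii}$. Since $\deg_i\le2\Delta$ on $J$, it follows that
\begin{align}
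\One_J^\top P^{K-\tau}Q\le\frac{4\kappa C}\ell\,g_J^\top.\label{eq:green}
\end{align}
If $K\le T$, then $\One_J^\top P^KI_JL_K=F(\tilde u)$, and so $|\One_J^\top X_K-F(\tilde u)|\le(4\kappa C/\ell)g_J^\top w$.

\emph{The remaining layers.} Suppose that $K>T$. Lemma~\ref{lem:return}(a) gives
\[
|X_T-\One_\Co\pi_J^\top L_T|\le\big(Q+\One_\Co\pi_J^\top/n\big)w_T.
\]
Since $P\One_\Co=\One_\Co$ and $\sigma(0)=0$, the solution equal to $\One_\Co\pi_J^\top L_T$ at layer $T$ equals $\One_\Co F(n\pi_J)/n$ at layer $K$. By \eqref{eq:compare} and \eqref{eq:green},
\[
\Big|\One_J^\top X_K-\frac{|J|}nF(n\pi_J)\Big|\le\Big(\frac{4\kappa C}\ell g_J+\pi_J\Big)^\top w.
\]
Lemma~\ref{lem:return}(a) also gives $|\tilde u-n\pi_J|\le(|J^c|+1)\pi_J$. Together with $|F(n\pi_J)|\le n\pi_J^\top w$, this yields
\[
\Big|\frac{|J|}nF(n\pi_J)-F(\tilde u)\Big|\le(2|J^c|+1)\pi_J^\top w.
\]
In all cases, then, \eqref{eq:reduce} holds with
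\[
R=2(u_K-\tilde u)+\frac{4\kappa C}\ell g_J+2(|J^c|+1)\pi_J.
\]

\emph{The size of $R$.} From the expression in \eqref{eq:trim},
\[
\|u_K-\tilde u\|_1\le|J^c|+\One_J^\top P^K\One_{J^c}\le|J^c|+\frac{2\vol(J^c)}{\ell\Delta}.
\]
Chebyshev's inequality and Lemmas~\ref{lem:poor} and~\ref{lem:return} give $\Pr(i\notin J)\le c/\Delta$. This bound is trivial if $\Delta<\Delta_0$. Since $\E\deg_i^2\le2\Delta^2$, Cauchy--Schwarz gives $\E\vol(J^c)\le cn\sqrt\Delta$. With Lemma~\ref{lem:return}(b) and $T\le2n/\sqrt\Delta$, we obtain $\E\|R\|_1\le cn/\sqrt\Delta$. The entries of $R$ are exchangeable, so $\E R_i\le c/\sqrt\Delta$.

If $\Delta\ge c_0\log n$, then with probability at least $1-c/n$ we have $Z=\emptyset$ and $J=[n]$. In that case $\tilde u=u_K$ and $\pi_i\le4/(\ell n)$, and Lemma~\ref{lem:return}(c) gives $\|R\|_\infty\le c/\sqrt\Delta$.
\end{proof}

We can now prove the theorem. Independently for each $i$, draw a uniform $t_i\in[0,1]$. Then draw $x_i^b$ from the conditional law of a uniform point $x$ given $f_{b,K}(x)=f^*_{b,K}(t_i)$. Each $x_i^b$ is uniform. The difference $|f_{0,K}(x_i^0)-f_{1,K}(x_i^1)|$ has mean $\delta_K$ and is almost surely at most $\bar\delta_K$.

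Sample $G_b$ from the points $x_i^b$, and mark the quantities belonging to $G_b$ by a superscript $b$. By Lemma~\ref{lem:reduce},
\[
n|H_j(G_0)-H_j(G_1)|\le\sum_iw_{ij}\Big(|f_{0,K}(x_i^0)-f_{1,K}(x_i^1)|+\sum_{b=0}^1\big(R_i^b+|u_K^b(i)-f_{b,K}(x_i^b)|\big)\Big).
\]
The weights $w_{ij}$ are deterministic and have sum at most $C$. The expressions they multiply do not depend on the network. So Lemmas~\ref{lem:linear} and~\ref{lem:reduce} give \eqref{eq:upper} and \eqref{eq:sup}.

For the identity network, $nH_j/C=u_K(i)$ for some $i$. By Lemma~\ref{lem:linear}, its law is within Wasserstein distance $c/\sqrt\Delta$ of the law of $f_K(x_i)$. The triangle inequality gives \eqref{eq:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:error}}

Use the coupling of Theorem~\ref{thm:main}, and let $t_j=|H_j(G_0)-H_j(G_1)|/(2\epsilon)$. Given the graphs, the two observations are uniform on cubes that overlap in a fraction $\prod_j(1-t_j)_+$ of their volume. By convexity of total variation, every test has probability of error at least
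\begin{align}
\frac12\,\E\prod_j(1-t_j)_+\ \ge\ \frac12\Big(1-\sum_j\E t_j\Big).\label{eq:overlap}
\end{align}
By \eqref{eq:upper}, $\sum_j\E t_j\le s(\delta_K+c/\sqrt\Delta)$. This proves the lower bound in \eqref{eq:err}.

Under the hypotheses of \eqref{eq:exp}, all degrees of both graphs lie in $[\ell\Delta/2,2\Delta]$ with probability $1-o(1)$. On this event $u_K\le4/\ell$, so \eqref{eq:dom} gives $\max_jt_j\le4C/(\ell n\epsilon)=o(1)$. Hence $\prod_j(1-t_j)\ge\exp(-(1+o(1))\sum_jt_j)$. Jensen's inequality, conditional on the event, gives \eqref{eq:exp}.

For the upper bound, and in the next three proofs, we use $\sigma(t)=t$, $B_k=I$ and an initial matrix with columns $Ce_{i_1},\dots,Ce_{i_d}$. After multiplication by $n/C$, the observations are
\begin{align}
Y_j=u_K(i_j)+U_j,\qquad U_j\text{ uniform on }[-h,h],\qquad h=\frac d{2s}.\label{eq:obs}
\end{align}
Here we take all $i_j=1$. We may assume that $s\le\ell$, since otherwise the bound follows from $\Err\le1/2$ and $\delta_K\le1/\ell$. Then $2h\ge1/\ell$. By Lemma~\ref{lem:linear} and the overlap bound, replacing $u_K(1)$ by $z=f_K(x_1)$ changes the law of $Y$ by at most $cs/\sqrt\Delta$ in total variation. We make this replacement.

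Let $\Pr_b,\E_b$ refer to the hypothesis $W_b$. Let $\phi(t)$ be the sign of $\Pr_0(z>t)-\Pr_1(z>t)$, which vanishes outside $[0,1/\ell]$, and let $\Phi(t)=\int_0^t\phi$. Then $\E_0\Phi(z)-\E_1\Phi(z)=\delta_K$. The statistic
\[
\Gamma=\sum_j\big(\phi(Y_j-h)-\phi(Y_j+h)\big)
\]
has conditional mean $s(2\Phi(z)-\Phi(1/\ell))$ given $z$. Thus $\E_0\Gamma-\E_1\Gamma=2s\delta_K$.

Given $z$, the terms of $\Gamma$ are independent, lie almost surely in $\{-1,0,1\}$, and are nonzero with probability at most $1/(2h\ell)$. Let $N$ be the number of nonzero terms, and let $\bar\Gamma$ be $\Gamma$ clipped to $[-1,1]$. Then $\E_b|\Gamma-\bar\Gamma|\le\E_b\binom N2\le s^2/(2\ell^2)$. The test that outputs $0$ with probability $(1+\bar\Gamma)/2$ has probability of error
\[
\frac12-\frac{\E_0\bar\Gamma-\E_1\bar\Gamma}4\le\frac{1-s\delta_K}2+\frac{s^2}{4\ell^2}.
\]
This proves the upper bound.\qed

\subsection{Proof of Theorem~\ref{thm:ach}}

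In \eqref{eq:obs} we now have $h=o(d)$, and the $i_j$ run cyclically through $[n]$. The test can multiply $h$ by any positive integer $L$, by adding to each $Y_j$ an independent uniform element of $\{(2k+1-L)h:0\le k<L\}$. So we may assume that $1/\ell\le h=o(d)$.

It suffices to show that every subsequence has a further subsequence on which the optimal error for this network vanishes. By compactness, we may therefore assume that the laws of $f_{b,K}(x_1)$ converge to laws $\nu_0\ne\nu_1$ on $[\ell,1/\ell]$. Choose $t\ge0$ for which the two numbers $\int(z-t)_+\,d\nu_b(z)$ differ, and put
\[
\Gamma=\frac{2h}d\,\#\{j:Y_j>h+t\}.
\]
Given $G$, its mean is $d^{-1}\sum_j\min\{(u_K(i_j)-t)_+,2h\}$, and its variance is at most $2h/d$ times this mean. By Lemma~\ref{lem:linear}, the conditional mean is within $c/\sqrt\Delta$ in $L^1$ of $d^{-1}\sum_j(f_K(x_{i_j})-t)_+$. The latter is a weighted average of bounded i.i.d.\ variables, with largest weight at most $1/n+1/d\to0$. Hence, under $W_b$, $\Gamma$ converges in probability to $\int(z-t)_+\,d\nu_b(z)$. Thresholding $\Gamma$ gives the test.\qed

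\subsection{Proof of Theorem~\ref{thm:sbm}}

We first note that a network can measure a few entries of $u_K$ accurately. Fix $m\le\min(n,d)$, and in \eqref{eq:obs} use each of the vertices $1,\dots,m$ at least $\lfloor d/m\rfloor$ times. Put $\hat u(i)=\max\{Y_j:i_j=i\}-h$. The formula for the expected maximum of uniform variables gives
\begin{align}
\E|\hat u(i)-u_K(i)|\le\frac{2h}{\lfloor d/m\rfloor+1}\le\frac ms.\label{eq:probe}
\end{align}

The walk on $W_b$ induces a two-state chain on the blocks. Its crossing probabilities are $k_2q_b/a_1$ and $k_1q_b/a_2$, so its second eigenvalue is $\lambda_b$. Hence, on block $r$,
\begin{align}
f_{b,K}=1+(1-\lambda_b^K)(a_r/D-1).\label{eq:blocks}
\end{align}
The two profiles order the blocks in the same way, which gives \eqref{eq:sbm}. Under the further hypotheses, $\delta_K=\Theta(\theta^K)$. Both claims that $\Err\to1/2$ now follow from \eqref{eq:err}.

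By \eqref{eq:blocks}, each value of $f_{0,K}$ is at distance $\Omega(\theta^K)$ from each value of $f_{1,K}$. With $m=1$, Lemma~\ref{lem:linear} and \eqref{eq:probe} give $\E|\hat u(1)-f_K(x_1)|\le1/s+c/\sqrt\Delta$. Choosing the model with the value nearest to $\hat u(1)$ shows that
\begin{align}
\Err=O\big(\theta^{-K}(s^{-1}+\Delta^{-1/2})\big).\label{eq:nearest}
\end{align}
This completes (a).

For (b), pass to a subsequence on which $\theta^K\sqrt n$ either tends to infinity or is bounded. In the first case, \eqref{eq:nearest} suffices. In the second case, $K\to\infty$ and $s/\sqrt n\to\infty$, and we test the fluctuations of the degrees.

With probability $1-o(1)$, any two vertices have at least $\ell^2n/2$ common neighbors. Any two rows of $P$ are then within total variation distance $\beta=1-\ell^2/2$. So $P^\top$ contracts the $\ell_1$ norm of zero-sum vectors by the factor $\beta$. Let $\pi=\deg/\vol([n])$ and $\xi=\sum_{k\le K}\One^\top\eta_k$. On this event, \eqref{eq:tele} gives
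\[
\|u_K-\bar u_K-\xi\pi\|_1\le2\sum_{k=0}^K\beta^{K-k}\|\eta_k\|_1.
\]
By \eqref{eq:eta} and $K\to\infty$, the right side has expectation $o(\sqrt n)$. Also $\E|\xi|=O(\sqrt n)$. By exchangeability, for fixed $i$,
\[
u_K(i)=\deg_i\Big(\frac{\gamma_K(x_i)}{n-1}+\frac\xi{\vol([n])}\Big)+o_\Pr(n^{-1/2}).
\]
The factor in parentheses depends on $i$ only through its block. By Lemma~\ref{lem:profile}, it equals $(1+o_\Pr(1))/(nD)$.

Fix an even $m$, pair up the vertices $1,\dots,m$, and condition on their blocks. By \eqref{eq:blocks}, the sign of $\hat u(i)-1$ identifies the block of $i$ with probability $1-o(1)$. For a pair $i,i'$ inside block $r$, \eqref{eq:probe} and the last display give
\[
\sqrt n\,\big(\hat u(i)-\hat u(i')\big)=\frac1{D\sqrt n}\sum_{j>m}(A_{ij}-A_{i'j})+o_\Pr(1).
\]
The contributions of different $j$ are i.i.d. Given $x_j$, the summands for different such pairs are centered and independent. By the central limit theorem, these statistics converge jointly to independent centered normal variables, with variances
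\[
\frac2{D^2}\Big(a_r-a_r^2-\frac{k_1k_2}{k_r^2}(a_r-q_b)^2\Big).
\]
Since $q_0\ne q_1$, the variances for $b=0,1$ agree only if $a_r=(q_0+q_1)/2$. Since $a_1\ne a_2$, they differ for some $r$.

Threshold the mean square of the statistics over the pairs found in that block. By the law of large numbers, the limiting error of this test tends to $0$ as $m\to\infty$. It bounds $\limsup\Err$ for every fixed $m$, so $\Err\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:floor}}

The claim that $\Err\to1/2$ follows from \eqref{eq:err}. For the other claim, let $W\equiv p$ and $\mu=\Delta p$. With sums over the neighbors $j$ of $i$,
\[
u_1(i)-\frac{\deg_i}\mu=-\frac1{\mu^2}\sum_j(\deg_j-\mu)+\frac1{\mu^2}\sum_j\frac{(\deg_j-\mu)^2}{\deg_j}.
\]
Given the neighborhood of $i$, the first sum has mean in $[0,\deg_i]$ and variance at most $2\mu\deg_i$. Its expected absolute value is thus at most $3\mu$. The second sum, added over all $i$, is at most $\sum_{j\in[n]}(\deg_j-\mu)^2$, which has expectation at most $n\mu$. Hence $\E\|u_1-\deg/\mu\|_1\le4n/\mu$.

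The matrix $P^\top$ fixes $\deg$ and does not increase $\ell_1$ norms. By exchangeability,
\[
\E|u_K(i)-\deg_i/\mu|\le4/\mu\qquad\text{for all }K\ge1.
\]
Pass to a subsequence on which $\rho\to\rho_*$, and fix $m$. By \eqref{eq:probe}, $s/\sqrt\Delta\to\infty$ and the central limit theorem, the variables $\sqrt\Delta(\hat u(i)-1)$, $i\le m$, converge to independent centered normal variables of variance $1/p-\rho_*$. This variance differs between the two models. Thresholding the mean square and letting $m\to\infty$, as above, gives $\Err\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:aux}}

We refine the degree repair of~\cite{MBH} so that the two stationary distributions agree exactly. For a related exact construction, see~\cite{HH}.

Since $\delta_\infty=0$, we can couple the latent points so that $z_i=d_{W_b}(x_i^b)/D(W_b)$ does not depend on $b$. Put $\zeta=n^{-1/10}$ and define the even target degrees
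\[
t_i^b=\big\lfloor(1-\zeta)D(W_b)\sqrt n\big\rfloor\cdot2\big\lfloor z_i\sqrt n/2\big\rfloor.
\]
Color each edge of $G_b$ red with probability $\zeta$, and blue otherwise. By Chernoff's bound, the following hold with probability $1-o(1)$:
\begin{itemize}
\item Every vertex $i$ has blue degree $t_i^b+O(\sqrt{n\log n})$ and red degree $O(\zeta n)$.
\item Any two vertices have at least $3\ell^2n/4$ common blue neighbors.
\item For any $i\ne j$, at least $\ell^2\zeta n/4$ vertices $v$ have $iv$ blue and $vj$ red.
\end{itemize}
If they fail, put $\tilde G_b=G_b$. Otherwise, first recolor single edges until there are $\sum_it_i^b/2$ blue edges. Then, while some $i$ is above its target, choose $j$ below its target and $v$ with $iv$ blue and $vj$ red, and exchange these two colors. This moves one unit of blue degree from $i$ to $j$. The two phases need $O(n^{3/2}\sqrt{\log n})$ recolorings in total.

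To see that the choices are always available, call a vertex \emph{busy} once $n^{3/4}$ recolorings have touched it. At all times there are $O(n^{3/4}\sqrt{\log n})=o(\zeta n)$ busy vertices. Avoid busy endpoints in the first phase and busy middle vertices $v$ in the second. After the first phase, each degree is within $O(n^{3/4})$ of its target. Each vertex is therefore touched only $O(n^{3/4})=o(\zeta n)$ times in all. The third property above then leaves a valid choice at every step of either phase.

Let $\tilde G_b$ be the final blue graph. It lacks only $o(n^2)$ edges of $G_b$, so it has the same cut limit $W_b$~\cite{Lovasz}. When both repairs succeed, the two degree sequences are proportional, so the graphs have the same stationary distribution $\pi$. In each graph, any two vertices still have at least $\ell^2n/2$ common neighbors. Hence the entries of $P^k$, $k\ge1$, are at most $c/n$, and $P$ contracts oscillations by the factor $\beta=1-\ell^2/2$.

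Run the network on either graph. Let $V_k=PM^{(k-1)}B_k$ and $\omega_k=\One^\top w_k$, a row vector with entries at most $C$. By \eqref{eq:dom}, the entries of $V_k$ are $O(1/n)$. With oscillations taken columnwise, $\osc V_k\le\beta(\osc V_{k-1})|B_k|$, so $\osc V_k\le(c/n)\beta^k\omega_k$.

Since $\sigma'$ is maximal at $0$, we have $\sigma''(0)=0$. Taylor expansion around $\pi^\top V_k$ therefore gives
\[
\big|\pi^\top M^{(k)}-\sigma(\pi^\top V_k)\big|\le o(n^{-2})\,\beta^{2k}\omega_k,
\]
uniformly over $k$ and over the networks. Moreover, $\pi^\top V_k=\pi^\top M^{(k-1)}B_k$. Define $y_0=\pi^\top M^{(0)}$ and $y_k=\sigma(y_{k-1}B_k)$, which are the same for both graphs. Since $\omega_{k-1}|B_k|=\omega_k$, induction gives $|\pi^\top M^{(K)}-y_K|\le o(n^{-2})\,\omega_K$.

Finally, $|H-\pi^\top M^{(K)}|\le\osc V_K=o(n^{-2})$ when $K\ge c_0\log n$. So both embeddings are within $o(n^{-2})$ of $y_K$. If $\epsilon=\Omega(d/n^2)$, the product in \eqref{eq:overlap} tends to $1$ in probability, which gives the error bound.\qed

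\section{Conclusions and future work}

For norm-bounded GCNs with activations smooth at the origin, the largest achievable separation between two graphons is given by the distance between their $K$-step walk profiles, up to a remainder of order $\Delta^{-1/2}$. This holds uniformly in depth and width, and an untrained linear network attains it.

Three questions remain. First, when $\Delta$ is bounded, the remainder is as large as the main term, and we do not identify the limit. Second, the remainder is optimal in the worst case, but particular pairs with $\delta_K=O(\Delta^{-1/2})$ may be harder to distinguish than our bounds indicate. We have settled this range only for the pairs in Theorems~\ref{thm:sbm}(b) and~\ref{thm:floor}. Third, ReLU networks with signed inputs see more than the walk profile, and a formula for them would need a finer invariant.

\end{document}
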